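# Maximum-Lifetime Routing with Multi-Recipient Beams: Between Directional & Omnidirectional Antennas

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewin-Eytan, Naor and Orda studied the lifetime of a two-way multicast tree in two environments. With directional antennas, a transmission reaches one neighbor. With omnidirectional antennas, it reaches every node in range. We ask how well the lifetime can be approximated between these extremes, when each node chooses from a given list of beams and each beam reaches at most $\Delta$ nodes.

We give a randomized $O(\log 2\Delta)$-approximation algorithm, running in expected polynomial time, for arbitrary batteries, powers and terminal sets. The ratio is independent of the size of the network, and matches the NP-hardness threshold up to a constant factor. If the beams of each node form at most $s$ nested chains, where $s\ge2$ is fixed and the beam sizes are unrestricted, the threshold is exactly $s$. The two upper bounds can be combined node by node.

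As a consequence, min-max connectivity in multi-interface networks with $n$ nodes and maximum degree $\Delta$ has a randomized $O(\log 2\Delta)$-approximation. This improves the recent $O(\log^2 n)$ bound of Szyfelbein and Richer and matches the known lower bound.

## 1 Introduction

A multicast tree in a battery-powered network works until its first node runs out of energy. How fast a node drains depends on its antenna. A directional antenna pays separately for every neighbor in the tree, whereas an omnidirectional antenna pays only for the farthest one.

Lewin-Eytan, Naor and Orda [10] considered both environments for two-way multicast and anycast, where the task is to find a Steiner tree of maximum lifetime. The omnidirectional problem is solvable in polynomial time. For the directional problem they obtained an $O(\log^2 n)$-approximation, and a constant factor follows from the later work of Fukunaga and Nagamochi [4] on weighted degree constraints.

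Sectored antennas, phased arrays and radios with several interfaces belong to neither environment. Such a device pays once for each beam it operates, and one beam may serve several neighbors. In this work we ask how the approximability of the lifetime depends on the number $\Delta$ of recipients per beam. Charging each link for a whole beam reduces the problem to the directional one and gives a ratio of $O(\Delta)$. Choosing the beams of a single node is already a set cover problem, which gives a lower bound of $\Omega(\log\Delta)$.

The closest earlier work concerns *multi-interface networks*. There, two adjacent nodes communicate if they activate a common interface, and the goal is to connect all nodes while minimizing the largest cost paid by a node. This is a special case of our problem. D'Angelo, Di Stefano and Navarra [3] showed that it is hard to approximate within $\Omega(\log \Delta)$, where $\Delta$ is the maximum degree. Szyfelbein and Richer [16] recently gave an $O(\log^2 n)$-approximation. For multicast from a source with multibeam antennas, Guo et al. [6] gave an integer program and analyzed a heuristic. Nutov and Segal [13] gave constant-factor algorithms for directed broadcast and convergecast with per-link costs.

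We show that the logarithmic lower bound is tight: there is a randomized $O(\log 2\Delta)$-approximation for any set of terminals. More generally, suppose that the beams of node $v$ reach at most $\Delta_v$ nodes each and form $s_v$ nested chains. Our ratio is then $O(\kappa)$, where

$$\kappa=\max_v\ \min\{s_v,\ \log 2\Delta_v\}.$$

Both environments of [10] have $\kappa=1$. Neither term in the minimum can be improved by more than a constant factor when the other is unrestricted. The bounds are collected in Table 1.

| Environment | Earlier ratio | Our ratio | NP-hard within |
|---|---|---|---|
| At most $\Delta$ recipients per beam | $O(\Delta)$, from [4] | $O(\log 2\Delta)$ | $\ln\Delta-O(\ln\ln\Delta)$ |
| Multi-interface, maximum degree $\Delta$ | $O(\Delta)$; $O(\log^2 n)$ [16] | $O(\log 2\Delta)$ | $\Omega(\log\Delta)$ [3] |
| At most $s\ge 2$ chains per node | – | $s$ | $s-\epsilon$ |

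*Table 1: Approximation ratios for the maximum lifetime. The logarithmic algorithms are randomized.*

The difficulty is to keep the ratio independent of $n$. The Lovász Local Lemma does this for sparse integer programs [15], but two features of our problem are not sparse. Connectivity is a global constraint, and the paths leaving a beam may pass through arbitrarily many relay nodes. To deal with connectivity, we use the Local Lemma only to *multiply* the fractional connectivity by about $\Delta$. After that, we can afford to charge each link for a whole beam. To deal with long paths, we buy a family of disjoint paths in advance, chosen so that every remaining path interacts with few others.

Several ingredients come from earlier work. Spiders were introduced by Klein and Ravi [8], and a spider-based linear formulation appears in [12]. Our decomposition of a tree refines the Euler tour argument of [10]. Grouping items into slots by weight is due to Shmoys and Tardos [14]. Hierarchies of well-connected sets are used in [1, 2], and our sampling rounds follow Borůvka's merging scheme.

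Section 2 defines the model. Section 3 proves the lower bounds and reduces lifetime maximization to a bounded-power problem. Section 4 proves the connectivity amplification theorem, and Section 5 uses it to obtain the approximation algorithm. Section 6 lists open questions.

## 2 The Δ-Recipient Environment: Model & Problem Formulation

There is a set $V$ of $n$ nodes. Node $v$ has a battery $b(v)>0$ and an explicit list of *beams*. Beam $\beta$ has a power $p(\beta)\ge0$. A *link* is a pair of beams of two different nodes, and it supports two-way communication when both beams operate. The links form a multigraph $G=(V,E)$. We assume that every node and every beam has a link, and that all numbers are rational. We write $\log$ for $\log_2$.

For a set of links $F$, let $P_F(v)$ be the total power of the beams of $v$ that occur in $F$, **each beam being counted once**. We are given a set $N\subseteq V$ of at least two terminals, all in one component of $G$. One of them is the root $r$.

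**Definition 1.** The *lifetime* of a tree $T$ in $G$ that spans $N$ is $\min_{v\in T} b(v)/P_T(v)$. The maximum lifetime of such a tree is denoted by $\sigma^*$.

**Definition 2.** The *size* of a beam is the number of nodes to which it is linked. Let $\Delta_v$ be the largest size of a beam of $v$, and let $\Delta=\max_v\Delta_v$. A beam $\beta'$ *covers* a beam $\beta$ of the same node if every beam linked to $\beta$ is also linked to $\beta'$. The *width* $s_v$ is the least number of chains, under covering, into which the beams of $v$ can be partitioned.

A minimum chain partition can be computed by bipartite matching. The model has the following special cases.

- *Directional antennas.* Each end of each edge has its own beam, so $\Delta_v=1$.
- *Omnidirectional antennas.* Each power level is a beam, and two beams are linked if each reaches the other's node, so $s_v=1$.
- *Multi-interface networks.* Each interface of a node is a beam, whose power is its activation cost at that node. There is a link for each edge and each interface common to its ends. With $N=V$ and unit batteries, the min-max cost is $1/\sigma^*$, and beam sizes are at most the maximum degree.

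## 3 The Bounded-Power Steiner Tree Problem

We begin with the lower bounds, which follow from known hardness results by short reductions.

**Theorem 1.** *The following hold even if $N=V$ and all batteries and powers equal 1.*

*(a) For every sufficiently large fixed $\Delta$, it is NP-hard to approximate $\sigma^*$ within $\ln\Delta-O(\ln\ln\Delta)$ when beam sizes are at most $\Delta$.*

*(b) For every fixed $s\ge2$, it is NP-hard to approximate $\sigma^*$ within a factor smaller than $s$ when widths are at most $s$.*

**Proof.** (a) Set cover with sets of size at most $\Delta$ is NP-hard to approximate within the stated factor [17]. Give the root a beam for each set. Make each element a node with one beam for each set containing it, linked to the root's beam for that set. Every spanning tree is a star, and the beams used by the root form a cover. Hence $1/\sigma^*$ is the size of a minimum cover.

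(b) By Guruswami and Lee [7], it is NP-hard to distinguish between the following two cases for a hypergraph: some $s$-coloring has all $s$ colors in every hyperedge, or every $s$-coloring has a monochromatic hyperedge.

Make each vertex $v$ a node with beams $(v,1),\dots,(v,s)$. Add a root, and a node $(g,i)$ for each hyperedge $g$ and color $i$, each with a single beam. Link $(v,i)$ to the root and to all nodes $(g,i)$ with $v\in g$.

In the first case each $v$ can use only the beam of its color, so $\sigma^*=1$. Conversely, suppose that in some spanning tree every $v$ leaves a beam unused, and color $v$ by such a beam. Each node $(g,i)$ is linked in the tree to some $v\in g$, whose color is therefore not $i$. Thus no hyperedge is monochromatic. It follows that $\sigma^*\le1/s$ in the second case. ∎

For the upper bounds we work with a normalized feasibility problem.

**BP-ST Problem:** Given an instance with all powers in $[0,1]$, find a tree $T$ spanning $N$ with $P_T(v)\le1$ for all $v$.

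**Theorem 2.** *(a) There is a deterministic polynomial time $s$-approximation for the maximum lifetime, where $s=\max_v s_v$.*

*(b) Let $c\ge1$. Suppose that an algorithm for BP-ST either correctly reports infeasibility or returns a tree spanning $N$ with $P_T(v)\le c\log2\Delta$ for all $v$. Then polynomially many calls to it yield a $2c\kappa$-approximation for the maximum lifetime.*

**Proof.** We may assume that links between zero-power beams do not connect $N$, so $\sigma^*$ is finite. For a trial value $\sigma$, multiply the powers at each node $v$ by $\sigma/b(v)$ and delete the beams whose power exceeds 1. If $\sigma\le\sigma^*$, the resulting BP-ST instance is feasible.

To *consolidate* a tree at $v$, move each of its link ends at $v$ to the highest surviving beam of the same chain. By the definition of covering, the result is again a tree of links. Its scaled power at $v$ is at most $s_v$, and the other nodes are unaffected.

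(a) Among the values $b(v)/p(\beta)$, take the largest $\sigma$ for which the surviving links connect $N$. Then $\sigma\ge\sigma^*$. Take any Steiner tree of surviving links and consolidate it at every node. Its lifetime is at least $\sigma/s$.

(b) Call $v$ *narrow* if $s_v\le\kappa$. Every other node has $\log2\Delta_v\le\kappa$. Give each surviving link end at a narrow node its own beam of power zero. This preserves feasibility, and the largest beam size $\Delta'$ now satisfies $\log 2\Delta'\le\kappa$. Run the algorithm. If it returns a tree, restore the original beams and consolidate at the narrow nodes. The lifetime is then at least $\sigma/(c\kappa)$.

The value $\sigma^*$ lies between $\min_v b(v)/\sum_\beta p(\beta)$ and $\max_v b(v)/\min\{p(\beta):p(\beta)>0\}$. Trying polynomially many powers of two therefore includes a value $\sigma\in(\sigma^*/2,\sigma^*]$. We return the best tree found. ∎

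## 4 Connectivity Amplification under Local Constraints

This section concerns hypergraphs, in which repeated hyperedges are allowed. A *cut* is a partition of the vertices into two nonempty sides, and a hyperedge *crosses* it if it meets both. A hypergraph is *$m$-connected* if every cut is crossed by at least $m$ hyperedges.

**Theorem 3.** *Let $d\ge3$, $\lambda=200\ln d$ and $t=\lceil44\lambda\rceil+1$. Let $H$ be an $m$-connected hypergraph whose hyperedges have at most $d$ vertices. Suppose that certain sets of $t$ hyperedges are* forbidden*, that each hyperedge lies in at most*

$$2d\cdot \frac{m^{t-1}}{(t-1)!}$$

*forbidden sets, and that a forbidden subset of a given set can be found in polynomial time whenever there is one. Then one can find, in expected polynomial time, a set $R$ of hyperedges such that*

1. *$R$ contains no forbidden set, and*
2. *every cut not crossed by $R$ is crossed by at least $dm$ hyperedges of $H$.*

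We first describe a hierarchy in which a large set either has a large boundary or can be used to refine the hierarchy. We then define the random choice of $R$, and finally combine the two.

### 4.1 The Hierarchy

Let $X$ be the vertex set of $H$. We maintain a laminar family $\mathcal L$ that contains $X$ and all singletons. The set of children of a non-singleton member of $\mathcal L$ is called a *level*.

For a level $U$ and a hyperedge $g$, let $g_U$ be the set of members of $U$ that $g$ meets. We call $g$ *active* in $U$ if $|g_U|\ge2$. The members of $\mathcal L$ that meet $g$ form a tree with $|g|$ leaves, so the sum of $|g_U|-1$ over the levels where $g$ is active equals $|g|-1$. Hence

$$\sum_{U:\ g\text{ active in }U}|g_U|\le 2d. \tag{1}$$

Fix a level $U$. For $A\subseteq U$, let $\delta(A)$ be the set of hyperedges $g$ for which $g_U$ meets both $A$ and $U\setminus A$, and put

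$$\mu(A)=\frac1m\sum_g\max\{|g_U\cap A|-1,\,0\}.$$

For a partition $\mathcal P$ of $A$, let $g(\mathcal P)$ be the number of parts that $g_U$ meets, and put

$$\mu(\mathcal P)=\frac1m\sum_g\max\{g(\mathcal P)-1,\,0\}=\mu(A)-\sum_{A'\in\mathcal P}\mu(A'). \tag{2}$$

The second equality holds for each hyperedge separately.

Let $\alpha(k)=\frac12(1-k^{-1/2})$, an increasing function. The level $U$ is *sound* if $\mu(\mathcal P)\ge\alpha(|U|)(|\mathcal P|-1)$ for every partition $\mathcal P$ of $U$.

Initially $\mathcal L$ consists of $X$ and the singletons, and its only level is sound. Indeed, if $\mathcal P$ has at least two parts, then each part is left by at least $m$ hyperedges. Since $k-1\ge k/2$ for $k\ge 2$, we get $\mu(\mathcal P)\ge|\mathcal P|/2$.

A nonempty set $A\subseteq U$ with $|A|\le|U|/2$ is *dense* if $\mu(A)>\alpha(|A|)(|A|-1)$.

**Lemma 1.** *Suppose that all levels are sound. Let $A$ be a nonempty subset of a level $U$, with $|A|\le|U|/2$.*

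*(a) If $A$ is not dense, then $|\delta(A)|\ge m\sqrt{|A|}/7$, and at most $m|A|/2+|\delta(A)|$ active hyperedges meet $A$.*

*(b) If $A$ is dense, then in polynomial time we can add a new set to $\mathcal L$ so that all levels remain sound.*

**Proof.** (a) Apply soundness to the partition consisting of $U\setminus A$ and the singletons of $A$. This gives $\mu(A)+|\delta(A)|/m\ge\alpha(2|A|)\,|A|$. Therefore

$$\frac{|\delta(A)|}{m}\ge\big(\alpha(2|A|)-\alpha(|A|)\big)|A|=\frac{1-2^{-1/2}}2\sqrt{|A|}\ge\frac{\sqrt{|A|}}7 .$$

An active hyperedge that meets $A$ and is not in $\delta(A)$ contributes at least $1/m$ to $\mu(A)$. As $\mu(A)\le|A|/2$, the second statement follows.

(b) Write $\alpha=\alpha(|A|)$. Let $A'$ be an inclusion-minimal nonempty subset of $A$ with $\mu(A')>\alpha(|A'|-1)$. Since $\mu$ is supermodular, submodular minimization [5] can test whether a given set contains such a subset. We find $A'$ by deleting elements for as long as the test remains positive.

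Note that $2\le|A'|<|U|$. Add the union of the members of $A'$ to $\mathcal L$. This replaces $U$ by two levels, namely $A'$ and $U$ with $A'$ merged into one member. By (2) and minimality, a partition $\mathcal P$ of $A'$ into at least two parts has

$$\mu(\mathcal P)>\alpha(|A'|-1)-\alpha(|A'|-|\mathcal P|)=\alpha\cdot(|\mathcal P|-1).$$

Since $|A'|\le|A|$, the level $A'$ is sound. The other level is smaller than $U$, and its partitions correspond to partitions of $U$ with the same value of $\mu$. So it is sound as well. ∎

### 4.2 Sampling & Resampling

We use the lopsided algorithmic Local Lemma in the following form.

**Lemma 2 (Moser and Tardos [11, Theorem 6.1]).** *Consider finitely many independent random variables and finitely many bad events, each of which prescribes the values of some variables. Two events* conflict *if they prescribe different values for a common variable. Suppose that numbers $x(B)\in(0,1)$ satisfy*

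$$\Pr[B]\le x(B)\prod_{B'\text{ conflicts with }B}(1-x(B'))$$

*for every bad event $B$. Start from a random assignment, and resample the variables of a bad event as long as one holds. The expected number of resamplings is at most $\sum_B x(B)/(1-x(B))$.*

Put $W=49d^2$ and $J=\lceil\log W\rceil$. For each hyperedge $g$ and each *round* $j\in\{0,\dots,J-1\}$, let $\xi_{g,j}$ be an independent $0/1$ variable with

$$\Pr[\xi_{g,j}=1]=\pi_j=1-\exp(-\lambda2^{-j/2}/m).$$

Note that $\sum_j\pi_j\le4\lambda/m$. Let $R$ be the set of hyperedges $g$ with $\xi_{g,j}=1$ for some $j$.

For a level $U$ and $0\le j\le J$, the *$j$-components* of $U$ are the connected components formed by the sets $g_U$ for which $\xi_{g,i}=1$ in some round $i<j$. A set $C\subseteq U$ is *$j$-admissible* if

- $|C|\le W$,
- at most $Wm$ active hyperedges meet $C$, and
- $|\delta(C)|\ge m2^{j/2}/7$.

A *stall* is a $j$-admissible $j$-component $C$, with $j<J$, such that $\xi_{g,j}=0$ for all $g\in\delta(C)$.

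**Lemma 3.** *For any $\mathcal L$, we can find in expected polynomial time an assignment that has no stall and for which $R$ contains no forbidden set.*

**Proof.** A union bound over the possible sets $C$ would be too weak. We therefore describe components by mutually exclusive events.

*Records.* Fix $U$ and $j$. Scan the variables $\xi_{g,i}$ with $i<j$ and $g$ active in $U$, in a fixed order. Maintain a partition of $U$, initially into singletons. A variable is *read* if $g_U$ meets at least two current classes. If it is read and equals 1, these classes are merged. The final classes are the $j$-components.

The *record* of a $j$-component $C$ consists of $C$ and the values of the read variables whose hyperedges meet $C$. At most $|C|-1$ of these values are 1.

Every assignment that agrees with a record has $C$ as a $j$-component, with the same record. To see this, compare its scan with the scan that produced the record. Inductively, $C$ is a union of the same classes in both. A variable whose hyperedge misses $C$ does not affect these classes. A variable whose hyperedge meets $C$ is read in both scans or in neither. If it is read, it has the same value in both, and this value can be 1 only if $g_U\subseteq C$. This completes the induction.

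Consequently, for fixed $U$, $j$ and $u\in U$, distinct records with $u\in C$ define mutually exclusive events.

*Bad events.* There are two kinds.

- A *stall event* prescribes the record of a $j$-admissible set $C$, together with $\xi_{g,j}=0$ for all $g\in\delta(C)$. We give it weight $x(B)=2\Pr[B]$.
- An *overflow event* chooses a forbidden set and a round for each of its members, and prescribes that these $t$ variables equal 1. We give it weight $x(B)=2^t\Pr[B]$.

By admissibility, the probability of a stall event is at most $\exp(-\lambda/7)$ times that of its record. Put $\varepsilon=2dJ\exp(-\lambda/7)$. Using $d\ge3$, $J\le3d$ and $\exp(\lambda/7)\ge d^{28}$, one checks that

$$\varepsilon\le\frac1{28\lambda W}. \tag{3}$$

Fix a variable $\xi_{g,i}$. A stall event that involves it belongs to a level $U$ where $g$ is active, and its set $C$ contains some $u\in g_U$. By (1) there are at most $2dJ$ choices of $(U,u,j)$, and for each choice the records are mutually exclusive. The probabilities of these records sum to at most 1, and those of the records prescribing $\xi_{g,i}=1$ sum to at most $\pi_i$. Thus

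$$\sum_{\text{stall }B\text{ involving }\xi_{g,i}}x(B)\le2\varepsilon,\qquad \sum_{\text{stall }B\text{ prescribing }\xi_{g,i}=1}x(B)\le2\varepsilon\pi_i. \tag{4}$$

Since $t-1\ge44\lambda$, Stirling's bound gives $(8\lambda)^{t-1}/(t-1)!\le2^{-(t-1)}$. Hence

$$\sum_{\text{overflow }B\text{ involving }\xi_{g,i}}x(B)\le2^t\pi_i\cdot\frac{2d\,m^{t-1}}{(t-1)!}\Big(\frac{4\lambda}m\Big)^{t-1}\le4d\,2^{-(t-1)}\pi_i\le\varepsilon\pi_i. \tag{5}$$

In particular, all weights are at most $1/2$.

*The condition of Lemma 2.* An overflow event conflicts only with stall events. By (4), each of its $t$ variables contributes a factor of at least $1-2\varepsilon\ge1/2$ to the product. The product is thus at least $2^{-t}$, as required.

A stall event prescribes at most $W$ ones. Its zeros belong to at most $Wm$ hyperedges, so their probabilities $\pi_i$ sum to at most $4\lambda W$. By (3)–(5), the events that conflict with it have total weight at most

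$$2\varepsilon W+3\varepsilon\cdot4\lambda W\le14\varepsilon\lambda W\le1/2.$$

The product is thus at least $1/2$, as required.

By (4) and (5), the expected number of resamplings is at most the number of variables. A bad event that holds can be found in polynomial time, by computing all $j$-components and searching $R$ for a forbidden set. ∎

### 4.3 The Amplification Algorithm

**Proof of Theorem 3.** Start with the initial family $\mathcal L$ and apply Lemma 3. Contract the hyperedges of $R$ and compute a minimum cut. If no cut remains, or if the minimum is at least $dm$, return $R$.

Otherwise we have a cut that is crossed by fewer than $dm$ hyperedges, none of them in $R$. Take a minimal member of $\mathcal L$ that meets both sides, and let $U$ be its set of children. Each child lies on one side. Let $A$ be the set of children on the side that has fewer of them, breaking a tie arbitrarily. Then

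$$1\le|A|\le|U|/2,\qquad|\delta(A)|<dm,\qquad\delta(A)\cap R=\emptyset .$$

In particular, $A$ is a union of $j$-components for every $j$.

We claim that $A$, or a $j$-component inside $A$ for some $j<J$, is dense. Suppose not. By Lemma 1(a), $|A|<49d^2=W$, and at most $mW/2+dm\le Wm$ active hyperedges meet $A$.

We show by induction that every $j$-component inside $A$ has at least $2^j$ members. This is clear for $j=0$. If it holds for some $j<J$, then by Lemma 1(a) all these components are $j$-admissible. There is no stall, so in round $j$ each of them merges with another $j$-component, which also lies in $A$. This proves the statement for $j+1$. Taking $j=J$ gives $|A|\ge2^J\ge W$, a contradiction.

We therefore find a dense set, refine $\mathcal L$ by Lemma 1(b), and apply Lemma 3 afresh. A laminar family on $X$ has fewer than $2|X|$ members, so this happens at most $|X|$ times. ∎

## 5 The BP-ST Approximation Algorithm

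Throughout Sections 5.1–5.4, all powers lie in $[0,1]$.

**Theorem 4.** *There is a randomized algorithm for BP-ST, running in expected polynomial time, that either correctly reports infeasibility or returns a tree $T$ spanning $N$ with $P_T(v)=O(\log2\Delta)$ for all $v$.*

### 5.1 Spiders & the Infeasibility Proof

A *spider* $S$ consists of a beam $\beta$ of a node $v$, called its *center*, and of at most $\Delta+1$ paths from $v$ to terminals. These paths are its *arms*, and any two of them share only $v$. One arm is the *stem*, which may consist of $v$ alone. The other arms are *legs*, and each leg begins with a link that uses $\beta$.

For a path $Q$, let $w_Q(u)$ be the sum, over the links of $Q$ at $u$, of the power of the beam that the link uses at $u$. The *load* of the spider is

$$\ell_S(v)=p(\beta)+w_{\rm stem}(v),\qquad \ell_S(u)=\sum_{\text{arms }Q}w_Q(u)\quad(u\ne v).$$

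Clearly $P_S(u)\le\ell_S(u)\le2$ for all $u$.

**Lemma 4.** *Given a tree $T$ in $G$ that contains a terminal $\tau_1$, we can compute spiders in $T$, with distinct center beams, such that*

*(a) if $Y\subseteq N$ contains $\tau_1$ but not all terminals of $T$, then some spider has its stem ending in $Y$ and a leg ending outside $Y$;*

*(b) $\sum_S\ell_S(u)\le7P_T(u)$ for all $u$.*

**Proof.** Root $T$ at $\tau_1$ and prune it so that all leaves are terminals. Order the children of each node $u$ so that those reached through the same beam of $u$ are consecutive. Let $\tau_1,\dots,\tau_k$ be the terminals in preorder.

For $i\ge2$, the path from $\tau_{i-1}$ to $\tau_i$ has a *climb*, possibly empty, followed by a nonempty *descent*. These paths are consecutive parts of a depth-first walk, so each link lies in at most one climb and at most one descent. Let $\beta_i$ be the beam with which the $i$-th descent leaves its top node.

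For each beam $\beta$ among the $\beta_i$, form a spider. Its legs are the descents with $\beta_i=\beta$, and its stem is the climb of the least such $i$. The legs enter different children of the center, so there are at most $\Delta$ of them. The stem is trivial or comes from an earlier child. Hence the arms share only the center.

For (a), let $i$ be least with $\tau_i\notin Y$. The spider of $\beta_i$ has a leg ending at $\tau_i$, and its stem ends at an earlier terminal.

For (b), we bound three contributions at $u$.

- Center beams contribute at most $P_T(u)$.
- An arm that contains $u$ and has another center uses the link from $u$ to its parent. There are at most two such arms, and they contribute at most $4P_T(u)$.
- A nontrivial stem with center $u$ comes from the child $c$ immediately preceding the first child entered by a leg of that spider. Every child of $u$ except the first is entered by a descent starting at $u$. So $c$ is either the first child of $u$, or the last child reached through its beam. Different stems use different links, so each beam of $u$ is charged at most twice. This contributes at most $2P_T(u)$. ∎

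We now write a linear program for a fractional family of spiders. Let $a=(\beta_a,\tau_a)$ range over pairs of a beam and a terminal, and let $v_a$ be the node of $\beta_a$. There are two kinds of nonnegative variables:

- $y_a(Q)$, for each path $Q$ from $v_a$ to $\tau_a$;
- $f_a(Q)$, for each path $Q$ from $v_a$ to a terminal that begins with a link using $\beta_a$.

Write $y_a=\sum_Qy_a(Q)$, and let $f_a(Y)$ be the sum of $f_a(Q)$ over the paths ending in $Y$. The program SP-LP is

$$y_a\le1,\qquad f_a(N)\le\Delta y_a\qquad\text{for all }a, \tag{i}$$

$$\sum_{a:\ \tau_a\in Y}\min\{y_a,\ f_a(N\setminus Y)\}\ge1\qquad\text{for all }Y\subsetneq N\text{ with }r\in Y, \tag{ii}$$

$$\sum_{a:\,v_a=u}p(\beta_a)y_a+\sum_{a,Q}y_a(Q)w_Q(u)+\sum_{a:\,v_a\ne u}\sum_Qf_a(Q)w_Q(u)\le7\qquad\text{for all }u. \tag{iii}$$

By Lemma 4 with $\tau_1=r$, a feasible tree gives a solution of SP-LP. So if SP-LP has no solution, the instance is infeasible.

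The program can be solved in polynomial time. For each $a$, replace the path variables by two single-source flows out of $v_a$, the second of which may leave $v_a$ only through $\beta_a$. Constraint (iii) is linear in the arc flows, and discarding flow cycles cannot violate it. For (ii), form a digraph with arcs $\tau_a\to a$ of capacity $y_a$ and arcs $a\to\tau$ of capacity $f_a(\{\tau\})$. By the max-flow min-cut theorem, (ii) says that $r$ can send a unit of flow to each other terminal in this digraph. All these conditions have linear descriptions of polynomial size.

**Lemma 5.** *From a solution of SP-LP we can compute, in expected polynomial time, an integer $m\ge1$ and a multiset $\mathcal S$ of spiders such that*

*(a) for every cut of $N$, at least $m$ spiders contain terminals on both sides;*

*(b) $\sum_{S\in\mathcal S}\ell_S(u)\le140m$ for all $u$.*

**Proof.** Let $Z=\sum_ay_a$. By (i) and (ii), $Z$ is at least 1 and polynomially bounded. Let $m=c_0n^2$ for a sufficiently large integer constant $c_0$, and perform $\lceil2Zm\rceil$ independent trials.

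In a trial, choose $a$ with probability $y_a/Z$ and a path $Q$ with probability $y_a(Q)/y_a$. Then, $\Delta$ times independently, choose a path $Q$ with probability $f_a(Q)/(\Delta y_a)$, or no path with the remaining probability. The union $F$ of the chosen paths is connected and contains $\tau_a$.

For a cut $(Y,N\setminus Y)$ with $r\in Y$, the probability that $F$ has terminals on both sides is at least

$$\sum_{a:\ \tau_a\in Y,\ y_a>0}\frac{y_a}Z\Big(1-\exp\big(-f_a(N\setminus Y)/y_a\big)\Big)\ge\frac{0.63}Z .$$

Here we used (ii) and $1-\exp(-x)\ge0.63\min\{1,x\}$. Also $P_F(u)\le2\Delta+2$, and $\mathbb E[P_F(u)]\le7/Z$ by (iii).

Over all trials, each cut is thus crossed at least $1.26m$ times in expectation, and $\sum_FP_F(u)$ has expectation at most $15m$. By Chernoff bounds, the probability that some cut is crossed fewer than $m$ times, or that some sum exceeds $20m$, is at most

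$$2^n\exp(-\Omega(m))+n\exp(-\Omega(m/\Delta))\le1/2.$$

Both conditions can be tested, the first by a hypergraph minimum cut computation. We repeat until they hold.

The paths of one trial may overlap, so $F$ need not be a spider. We replace each $F$ by the spiders that Lemma 4 gives for a spanning tree of $F$ rooted at $\tau_a$. Every cut crossed by $F$ is crossed by one of them, and their total load at $u$ is at most $7P_F(u)$. ∎

### 5.2 Hubs & Pieces

An arm may be long and may meet many other spiders. We now cut the spiders into parts with few interactions.

We maintain a family of node-disjoint paths in $G$, called *hubs*. Initially the hubs are the terminals, each taken as a one-node path. A node that lies on a hub is a *hub node*, and all other nodes are *free*.

Cut each arm of each spider at its interior hub nodes, and call the resulting paths *segments*. The first segments of the arms of a spider together form one *piece*. Every other segment is a piece by itself. Pieces are counted with multiplicity. Each segment ends at a hub node, and its free nodes, if there are any, form a path, called its *free part*.

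We apply the following rule for as long as possible.

> If the free part of some segment is met by at least $m$ pieces, make it a new hub, and recompute the segments and pieces.

Each application reduces the number of free nodes, so there are at most $n$ applications. Let $H$ be the hypergraph whose vertices are the hubs and which has, for each piece, a hyperedge consisting of the hubs that the piece meets.

**Lemma 6.** *When the rule no longer applies:*

*(a) $H$ is $m$-connected;*

*(b) each piece has at most $\Delta+2$ hub nodes and at most $\Delta+1$ free parts, and each free part is met by fewer than $m$ pieces;*

*(c) for all $u$, each piece $g$ has $P_g(u)\le2$, and $\sum_gP_g(u)\le140m$.*

**Proof.** Part (b) follows from the construction and the stopping rule. Part (c) follows from Lemma 5(b), since the values $P_g(u)$ of the pieces of a spider $S$ sum to at most $\ell_S(u)$.

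We show that (a) holds throughout. A spider is obtained by gluing its pieces at hub nodes. So if it meets both sides of a cut of the hubs, one of its pieces does too. By Lemma 5(a), the initial $H$ is $m$-connected.

Now suppose that a hub $Q$ is added. Each old piece is obtained by gluing new pieces at hub nodes. It therefore suffices to show that, for every cut of the new set of hubs, at least $m$ old pieces meet both sides. If the cut separates two old hubs, this holds by induction. Otherwise the cut separates $Q$ from all old hubs. At least $m$ old pieces meet $Q$, and each of them also meets an old hub. ∎

### 5.3 Selecting the Pieces

Put $d=\Delta+2$, and let $t=O(\log2\Delta)$ be as in Theorem 3. For each hub node $u$, sort the pieces containing $u$ by nonincreasing $P_g(u)$. Divide them into consecutive *slots* of $m$ pieces, where the last slot may be smaller. A set of $t$ pieces is *forbidden* if its members lie in a common slot or contain a common free node.

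Fix a piece $g$. By Lemma 6(b), a forbidden set containing $g$ lies within one of at most $\Delta+2$ slots, or within the set of pieces meeting one of at most $\Delta+1$ free parts. Each of these sets has at most $m$ members. Hence $g$ lies in at most $2d\,m^{t-1}/(t-1)!$ forbidden sets. Forbidden subsets are found by counting the pieces in each slot and at each free node. Theorem 3 thus applies to $H$ and returns a set $R$ of pieces.

Let $F_0$ be the set of links that lie on a hub or in a piece of $R$.

**Claim 1.** *$P_{F_0}(u)\le142t$ for all $u$.*

**Proof.** A free node lies in fewer than $t$ pieces of $R$, each of which contributes at most 2.

At a hub node $u$, the hub contributes at most 2, and each slot has at most $t-1$ pieces in $R$. A piece in the first slot contributes at most 2. A piece in a later slot contributes at most the average of $P_g(u)$ over the preceding slot. By Lemma 6(c), these averages sum to at most 140. The total is at most $2+142(t-1)$. ∎

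### 5.4 Completing the Tree

The remaining connections are made as if the antennas were directional. We use the bounded-degree Steiner forest algorithm of Lau and Singh, whose guarantee is relative to the cut relaxation.

**Lemma 7 (Lau and Singh [9]).** *Consider a graph with terminals, an integer $D$, and edge values $z_e\in[0,1]$. Suppose that every cut separating two terminals has value at least 1, and that the edges at each node have total value at most $D$. Then a Steiner tree of maximum degree at most $D+3$ can be found in polynomial time.*

**Proof of Theorem 4.** If SP-LP has no solution, report infeasibility. Otherwise construct $F_0$ as above. For $e\in F_0$, put $z_e=1$, and put $w(e,u)=0$ at both ends. For any other link $e$, let $n_e$ be the number of pieces containing it, put

$$z_e=\min\{1,\ n_e/(dm)\},$$

and let $w(e,u)$ be the power of the beam that $e$ uses at $u$.

Consider a cut of $V$ that separates two terminals. If a link of $F_0$ crosses it, its value is at least 1. Otherwise it induces a cut of $H$ that $R$ does not cross. By Theorem 3, at least $dm$ pieces cross that cut, so again the value is at least 1.

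A piece is a tree, so at most $\Delta$ of its links use any one beam. By Lemma 6(c),

$$\sum_{e\text{ at }u}z_e\,w(e,u)\le\frac{\Delta}{dm}\sum_gP_g(u)\le140. \tag{6}$$

At each node $u$, sort the links by nonincreasing $w(e,u)$. Divide them into consecutive groups, closing a group as soon as its $z$-value reaches 1. Replace $u$ by a path with one node per group, give the edges of this path value 1, and attach the links of each group to its node. If $u$ is a terminal, let the first node of the path be a terminal. The cut condition is preserved, and the total value at each new node is at most 4. By Lemma 7, we obtain a Steiner tree with at most 7 links from each group.

A link of the first group has weight at most 1. A link of a later group has weight at most the sum of $z_ew(e,u)$ over the preceding group. By (6), the selected links at $u$ have total weight at most $7(1+140)=987$.

Contract the auxiliary paths, and let $T$ be a tree spanning $N$ within the selected links. Then

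$$P_T(u)\le P_{F_0}(u)+987\le142t+987=O(\log2\Delta). \qquad∎$$

---

**Algorithm 1: Bounded-Power Steiner Tree**

1. Solve SP-LP. If it has no solution, report that the instance is infeasible.
2. Compute the spiders $\mathcal S$ and the integer $m$ of Lemma 5.
3. Make each terminal a hub. While a free part is met by at least $m$ pieces, make it a hub.
4. Apply Theorem 3 to the pieces with $d=\Delta+2$, obtaining $R$.
5. Form the vector $z$, split the nodes into groups, and apply Lemma 7.
6. Return a tree spanning $N$ within the selected links.

---

### 5.5 Maximum Lifetime Approximation

Theorems 2(b) and 4 give our main result.

**Theorem 5.** *For arbitrary batteries, explicitly listed beams and links, and any terminal set, a randomized algorithm running in expected polynomial time finds a Steiner tree of lifetime $\Omega(\sigma^*/\kappa)$, where $\kappa=\max_v\min\{s_v,\log2\Delta_v\}$. In particular, it is an $O(\log2\Delta)$-approximation.*

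The guarantee holds on every run, and only the running time is random. The embedding of Section 2 gives the following consequence.

**Corollary 1.** *Min-max connectivity in multi-interface networks of maximum degree $\Delta$ has a randomized $O(\log2\Delta)$-approximation running in expected polynomial time. This holds when activation costs depend on both the node and the interface, and also when only a given subset of the nodes has to be connected.*

## 6 Conclusions

For two-way multicast over a single tree, we determined the approximability of the lifetime in terms of the number of recipients per beam. Allowing randomization, the threshold is $\Theta(\log\Delta)$ for large $\Delta$, whatever the size of the network. In terms of the width alone, the threshold is exactly $s$. The directional and omnidirectional environments of [10] are the cases $\Delta=1$ and $s=1$.

Some questions remain. Our constants are large, and we do not know whether a ratio of $(1+o(1))\ln\Delta$ is possible, or whether the algorithm can be derandomized. The two lower bounds of Theorem 1 use different instances, so we have not shown hardness $\Omega(\min\{s,\log\Delta\})$ for every pair $(s,\Delta)$. Finally, our rounding uses the fact that all terminals belong to one tree. Extending it to several groups of terminals, that is, to Steiner forests, is open.
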